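\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\sN}{\mathcal{N}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\sG}{\mathcal{G}}
\newcommand{\sH}{\mathcal{H}}
\newcommand{\Wass}{\mathcal{W}_2}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\cert}{\mathsf{cert}}
\newcommand{\Rot}{\mathsf{Rot}}
\newcommand{\bk}{\mathbf{k}}
\DeclareMathOperator{\Tr}{Tr}
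\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\dv}{div}

\title{The Certification Threshold for Constrained PCA\\ over Arbitrary Constraint Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $W$ be an $n\times n$ matrix from the Gaussian orthogonal ensemble (GOE) and let $\sS$ be any subset of the unit sphere. We determine exactly when polynomials of degree $o(n)$ can certify a bound on $\sup_{x\in\sS}x^\top Wx$ below the spectral value $2$: this is possible if and only if $\sS$ can be covered by $e^{o(n)}$ ellipsoids whose root-mean-square semi-axis is bounded away from $1$. If $w$ is the smallest semi-axis for which such a cover exists, the best certifiable bound lies between $2w^2$ and $2w$. It equals $2w$ under a balance condition, which holds for instance for all sign-invariant sets of delocalized vectors. These results are unconditional, and the lower bounds hold up to linear degree.

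The proof has two main steps. We first show that every distribution on the sphere has a reweighting, of entropy cost an arbitrarily small multiple of $n$, whose non-Gaussian moments are small up to linear order. We then hide a vector with such a distribution among the top eigenvectors of a deformed GOE matrix. For balanced sets this gives an optimal quiet planting, addressing a problem posed by Bandeira, Kunisky, and Wein.
\end{abstract}

\section{Introduction}

For many random optimization problems, it appears much harder to prove that no solution is very good than to find a good solution. Bandeira, Kunisky, and Wein \cite{BKW20} studied this phenomenon for \emph{constrained PCA}, the problem
\[
M_{\sS}(W)=\sup_{x\in\sS}x^\top Wx ,
\]
where $W$ is a GOE matrix and $\sS$ is a set of unit vectors. A \emph{certificate} is an upper bound on $M_\sS(W)$ that is valid for every symmetric matrix. One wants it to be small for typical $W$. The largest eigenvalue of $W$, which is close to $2$, is always a certificate.

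Assuming a conjecture about low-degree polynomials, they showed that no polynomial-time algorithm does better when $\sS$ contains a typical vector with i.i.d.\ centered subgaussian entries. This covers the Sherrington--Kirkpatrick (SK) model $\sS=\{\pm1/\sqrt n\}^n$, whose true value is about $1.53$. Their method was \emph{quiet planting}: one builds a distribution that is hard to tell apart from the GOE but has a large value of $M_\sS$. They asked how to design optimal quiet plantings in general.

A general constraint set has no product structure and no preferred prior. What property of $\sS$ decides whether the spectral bound can be beaten, and by how much? We show that the answer is given by a covering problem.

\paragraph{Certificates from ellipsoids.}
Suppose that $x^\top Ax\le r$ on $\sS$ for a positive definite matrix $A$. Then
\[
M_\sS(W)\le r+\lambda_{\max}(W-A).
\]
For a suitable scaling of $A$, the right side is typically at most twice the \emph{radius} of the ellipsoid, meaning the root mean square of its semi-axes. This bound concentrates exponentially well, so we may cover $\sS$ by $e^{o(n)}$ ellipsoids and treat each one separately. We call the smallest radius permitting such a cover the \emph{ellipsoidal width} $w(\sS)\in[0,1]$.

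\begin{example}
The unit sphere of a subspace of dimension $\alpha n$ has width $\sqrt\alpha$. So does a union of $e^{o(n)}$ such spheres. The union over all coordinate subspaces of dimension $\alpha n$ has width $1$, as does the hypercube.
\end{example}

\paragraph{Our contributions.}
Ellipsoids use only quadratic information about pieces of $\sS$, while a certificate of degree $o(n)$ could exploit relations of much higher order. Our main result limits what those relations can achieve. Write $\cert(\sS)$ for the best bound certified by polynomials of degree $o(n)$, in the sense of \cite{KVWX23}.

\begin{theorem}[Informal]
For every constraint set, $2w(\sS)^2\le\cert(\sS)\le 2w(\sS)$. In particular, the spectral bound is optimal if and only if $w(\sS)=1$. If $\sS$ is balanced, meaning that its width survives the removal of $e^{o(n)}$ spherical caps, then $\cert(\sS)=2w(\sS)$.
\end{theorem}

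The formal statement is Theorem~\ref{thm:main}. Neither inequality can be improved in terms of $w$ alone. The Sudakov--Fernique inequality bounds the \emph{true} value by twice the normalized Gaussian width of $\sS$. For balanced sets, the \emph{certifiable} value is thus given by the same expression with ellipsoidal width in place of Gaussian width, and there is a certification gap whenever the two widths differ.

The main tool is a regularization theorem for arbitrary high-dimensional distributions (Theorem~\ref{thm:reg}), which may be useful elsewhere.

There are three limitations. For unbalanced sets with $0<w<1$, we do not determine the exact threshold. Our certificates take the cover of $\sS$ as advice, and run in polynomial time only when the cover has polynomial size. Finally, the unconditional lower bounds concern polynomials. Passing to all algorithms requires a conjecture (Corollary~\ref{cor:cond}), and the most general conjectures of this kind are false \cite{BHJK25,Mao26}.

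\paragraph{Related work.}
The method of \cite{BKW20} has been applied to cuts and colorings \cite{BBKMW21} and to non-negative PCA \cite{BKW22}. Sum-of-squares lower bounds for the SK model appear in \cite{KB21,MRX20,GJJPR20}. These works concern particular sets or priors, and conclude that a spectral bound is optimal. As far as we know, no necessary and sufficient condition, and no threshold formula for general sets, was known. Kothari, Vempala, Wein, and Xu \cite{KVWX23} defined low-degree refutation and showed by duality that optimal quiet plantings exist, without identifying them. For additive Gaussian models with a given prior, low-degree hardness is governed by the overlap distribution \cite{BEHSWZ22}. Here the prior must be found, and additive planting is not tight.

Theorem~\ref{thm:reg} is in the spirit of the low-entropy decompositions of Austin \cite{Aus18} and Eldan \cite{Eld20}, which produce concentrated measures and measures of bounded covariance, respectively. The connection between strong data processing for Gaussian noise and functional inequalities is studied in \cite{KO24}. Step 1 in the proof of Lemma~\ref{lem:cubic} is a second-order variant of the Stein kernel arguments of \cite{LNP15,CFP19}. Our use of spherical harmonics resembles the analysis of random subspaces in \cite{KR11}.

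\paragraph{Overview of techniques.}
If $\sS$ has no small cover, then it carries a measure that gives exponentially small mass to every small ellipsoid. This property survives any reweighting of small entropy cost.

We choose the reweighting by a variational principle: it maximizes how far a noisy observation is from pure noise, minus an entropy penalty. The maximizer satisfies a strong data processing inequality. From this we deduce a transport inequality, and then a bound on Hermite moments. The outcome is that, after slight smoothing, polynomials of degree $k$ have $L^2$ norm at most $(Cn/k)^{k/6}$ times their norm under the Gaussian with the same mean and covariance.

To plant a vector, we take a random vector from a top eigenspace of $W-A$, choosing $A$ so that this vector has the required covariance. As in \cite{BKW20}, we then rotate $W$ to align that vector with the one being planted. The eigenspace has linear dimension, so $W$ reveals little about the chosen vector: harmonics of degree $k$ are damped by $(Ck/n)^{k/4}$. The planting is quiet because $1/4>1/6$.

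\section{Background}

\subsection{Probability Theory}

We write $\tr=\frac1n\Tr$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. We write $\gamma=\sN(0,I_n)$, and $g$ is always a sample from $\gamma$, independent of the other variables. The GOE law $\QQ$ has independent centered Gaussian entries on and above the diagonal, with variance $2/n$ on the diagonal and $1/n$ elsewhere. The norms $\|f\|_\QQ$ and $\|f\|_\gamma$ are $L^2$ norms. A random vector is \emph{isotropic} if it has mean zero and covariance $I$.

We use the following standard facts; see \cite{Led01,AT07}.
\begin{itemize}
\item \emph{Concentration.} A function of $W\sim\QQ$ that is $1$-Lipschitz for $\|\cdot\|_F$ exceeds its mean by $t$ with probability at most $e^{-nt^2/4}$.
\item \emph{Hypercontractivity.} A polynomial $f$ of degree $d$ in Gaussian variables has $\|f^2\|_{L^2}\le3^d\|f\|_{L^2}^2$.
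\item \emph{Comparison.} For every continuous $h$ on the unit sphere,
\begin{equation}\label{eq:SF}
\EE\sup_{\|v\|=1}\big[v^\top Wv+h(v)\big]\le\EE\sup_{\|v\|=1}\Big[\tfrac{2}{\sqrt n}\la g,v\ra+h(v)\Big].
\end{equation}
This is the Sudakov--Fernique inequality, since $\frac4n(1-\la v,v'\ra^2)\le\frac4n\|v-v'\|^2$.
\end{itemize}

Let $\Wass$ be the quadratic Wasserstein distance. A measure $P$ satisfies $T_2(\tau)$ if $\Wass^2(\rho,P)\le2\tau\KL(\rho\|P)$ for all $\rho$. We need the following facts \cite{Tal96,OV00,GL10}.
\begin{itemize}
\item The measure $\gamma$ satisfies $\Wass^2(\rho,\gamma)\le2\KL(\rho\|\gamma)\le\EE_\rho\|\nabla\log\frac{d\rho}{d\gamma}\|^2$.
\item The property $T_2(\tau)$ is preserved by products and by $1$-Lipschitz maps. It implies the Poincar\'e inequality $\mathrm{Var}\,f\le\tau\,\EE\|\nabla f\|^2$, and the integrability of $e^{s\|z\|^2}$ for $s<1/(2\tau)$.
\item The convolution of $\gamma$ with a compactly supported measure satisfies a logarithmic Sobolev inequality \cite{BGMZ18}, and hence $T_2(\tau)$ for some finite $\tau$.
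\end{itemize}

\subsection{Ellipsoidal Width}

A \emph{constraint set} is a sequence $\sS=(\sS_n)$ of nonempty subsets of the unit spheres of $\RR^n$. An \emph{ellipsoid} is a set $E(\Lambda)=\{x:x^\top\Lambda^{-1}x\le1\}$ with $\Lambda\succ0$, and its \emph{radius} is $\sqrt{\tr\Lambda}$. A \emph{cap of level $a$} is a set $\{x:\la x,u\ra\ge a\}$ with $\|u\|=1$.

\begin{definition}
Let $w_{\delta,a}(\sS_n)$ be the infimum of $r>0$ such that $\sS_n$ is covered by at most $e^{\delta n}$ sets, each an ellipsoid of radius at most $r$ or a cap of level $a$. Caps of level $2$ miss the sphere, so $w_\delta:=w_{\delta,2}$ uses only ellipsoids. Set
\[
w(\sS)=\sup_{\delta>0}\limsup_{n\to\infty}w_\delta(\sS_n),\qquad
w_*(\sS)=\inf_{a>0}\,\sup_{\delta>0}\limsup_{n\to\infty}w_{\delta,a}(\sS_n).
\]
Then $w_*\le w\le1$. We call $\sS$ \emph{balanced} if $w_*(\sS)=w(\sS)$.
\end{definition}

\begin{lemma}\label{lem:ell}
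Let $E(\Lambda)$ have radius at most $r$, let $\eps>0$, and put $A=(\Lambda/r+\eps I)^{-1}$. Then $0\prec A\preceq I/\eps$, $\tr A^{-1}\le r+\eps$, and $x^\top Ax\le r$ on $E(\Lambda)$. The $\eps$-neighborhood of $E(\Lambda)$ lies in an ellipsoid of radius at most $r+\eps$.
\end{lemma}

\begin{proof}
The first three claims are immediate. For the last, compare support functions. By Cauchy--Schwarz, $\sqrt{u^\top\Lambda u}+\eps\|u\|\le\sqrt{(r+\eps)\,u^\top A^{-1}u}$, so $E((r+\eps)A^{-1})$ works.
\end{proof}

\subsection{Low-Degree Certificates}

The following is the notion of strong separation from \cite[Definition 2.11]{KVWX23}.

\begin{definition}
Polynomials $f_n$ in the entries of $W$ \emph{certify the bound $B$} if $\|f_n\|_\QQ\to0$ and $f_n(W)\ge1$ for every symmetric $W$ with $M_{\sS_n}(W)\ge B$. Let $\cert(\sS)$ be the infimum of the bounds certified by polynomials of degree $o(n)$.
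\end{definition}

The inequality $f_n(W)<1$ then holds with high probability, and it proves that $M_{\sS_n}(W)<B$. The coefficients of $f_n$ may depend on $\sS_n$ in any way.

\subsection{Regular Random Vectors}

Let $y\in\RR^n$ be a subgaussian random vector with mean $m$ and covariance $\Gamma$. Define symmetric tensors $H_k(y)$ by
\begin{equation}\label{eq:H}
\EE\exp\Big(\la h,y-m\ra-\tfrac12h^\top\Gamma h\Big)=\sum_{k\ge0}\frac{\la H_k(y),h^{\otimes k}\ra}{k!}.
\end{equation}
For Gaussian $y$ they vanish when $k\ge1$. For isotropic $y$ they are the expectations of the Hermite tensors $\mathrm{He}_k(y)$. For any matrices $B,B'$, the definition gives
\begin{equation}\label{eq:lin}
H_k(By+B'g)=B^{\otimes k}H_k(y).
\end{equation}

\begin{definition}
For $K\ge3$, the vector $y$ is \emph{$K$-regular} if $\|\Gamma\|\le K$ and
\[
\|H_k(y)\|_F^2/k!\le(Kn/k)^{k/3}\qquad\text{for }1\le k\le n/K .
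\]
\end{definition}

\begin{lemma}\label{lem:L2}
Let $z$ be isotropic and $K$-regular. There is $C=C(K)$ such that, for $1\le d\le n/(2K)$, every polynomial $p$ of degree at most $d$ satisfies
\[
\big(\EE\,p(z)^2\big)^{1/2}\le(Cn/d)^{d/6}\,\|p\|_\gamma .
\]
\end{lemma}

\begin{proof}
Write $p^2=\sum_{k\le2d}\la P_k,\mathrm{He}_k\ra$ with $P_k$ symmetric, so that $\|p^2\|_\gamma^2=\sum_kk!\|P_k\|_F^2$. The quantity $(Kn/k)^{k/3}$ increases with $k$ for $k\le n$. By Cauchy--Schwarz and hypercontractivity,
\[
\EE\,p(z)^2=\sum_{k\le2d}\la P_k,H_k(z)\ra\le3^d\|p\|_\gamma^2\,\sqrt{2d+1}\,\Big(\frac{Kn}{2d}\Big)^{d/3}.\qedhere
\]
\end{proof}

\section{Main Results}

\subsection{Constrained PCA}

\begin{theorem}[Threshold]\label{thm:main}
Every constraint set satisfies
\[
2\max\{w(\sS)^2,\,w_*(\sS)\}\le\cert(\sS)\le2w(\sS).
\]
Thus $\cert(\sS)=2$ if and only if $w(\sS)=1$, and $\cert(\sS)=2w(\sS)$ whenever $\sS$ is balanced.
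\end{theorem}

The two bounds come from the next two results.

\begin{theorem}[Certificate]\label{thm:upper}
Fix $r>0$ and $B>2r$. Suppose that $\sS_n$ is covered by $N=e^{o(n)}$ ellipsoids of radius at most $r$. Then $B$ is certified by polynomials of degree $O(\log(Nn))$. Given the cover, $N$ eigenvalue computations also produce an upper bound on $M_{\sS_n}(W)$ that is always valid, and is at most $B$ with high probability.
\end{theorem}

\begin{theorem}[Quiet planting]\label{thm:plant}
Fix $\eps,\delta>0$ and $a\in(0,1)$. There are $c>0$ and $\eta_n\to0$ with the following property. For all large $n$ and every nonempty subset $\sS_n$ of the unit sphere, there is a distribution $\PP$ on symmetric matrices such that:
\begin{enumerate}
\item almost surely under $\PP$,
\[
M_{\sS_n}(W)\ge2\max\big\{w_\delta(\sS_n)^2,\ \sqrt{1-a^2}\;w_{\delta,a}(\sS_n)\big\}-\eps;
\]
\item every polynomial $f$ of degree at most $cn$ satisfies $|\EE_\PP f-\EE_\QQ f|\le\eta_n\|f\|_\QQ$.
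\end{enumerate}
\end{theorem}

Part 2 says that the low-degree likelihood ratio has norm $1+o(1)$ up to linear degree. We prove these theorems in Sections~\ref{sec:upper} and~\ref{sec:plant}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $r>w(\sS)$, the smallest cover by ellipsoids of radius at most $r$ has size $e^{o(n)}$. Theorem~\ref{thm:upper} then gives the upper bound.

Now let $B<2\max\{w^2,w_*\}$. For suitable $a,\delta,\eps$ and infinitely many $n$, the distribution of Theorem~\ref{thm:plant} has $M_{\sS_n}(W)\ge B$ almost surely. A polynomial $f$ of degree at most $cn$ that is at least $1$ on all such matrices satisfies $1\le\EE_\PP f\le(1+\eta_n)\|f\|_\QQ$. So $B$ cannot be certified.
\end{proof}

Under the assumption made in \cite{BKW20}, their hardness theorem extends to all sets of full width. The conjecture is recalled, and the following is proved, in Appendix~\ref{app:wish}.

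\begin{corollary}\label{cor:cond}
Assume \cite[Conjecture 3.1]{BKW20}, and suppose that $\sup_\delta\liminf_nw_\delta(\sS_n)=1$. Then for no $\eps_0>0$ is there a randomized polynomial-time algorithm whose output is always an upper bound on $M_{\sS_n}(W)$ and is at most $2-\eps_0$ with high probability under $\QQ$.
\end{corollary}

\subsection{Regularization of Arbitrary Priors}

\begin{theorem}[Regularization]\label{thm:reg}
There is an absolute constant $C$ with the following property. Let $\mu_0$ be a finitely supported probability measure on the ball of radius $\sqrt n$ in $\RR^n$, and let $\eta\in(0,1)$. Then there is a probability measure $\mu$ with $\KL(\mu\|\mu_0)\le\eta n$ such that $X\sim\mu$ is $C\eta^{-3}$-regular.
\end{theorem}

We prove this in Section~\ref{sec:reg}.

\subsection{Balanced Sets and Examples}

The claims in this subsection are proved in Appendix~\ref{app:ex}.

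\begin{proposition}\label{prop:bal}
Let $\sS_n$ be invariant under a compact group of orthogonal matrices, and let $O$ be a Haar-distributed element of that group. Suppose that for each $a>0$ there is $c>0$ such that $\Pr\{\la Ox,u\ra\ge a\}\le e^{-cn}$ for all large $n$, all $x\in\sS_n$, and all unit $u$. Then $\sS$ is balanced.
\end{proposition}

By Hoeffding's inequality, this applies to every set that is invariant under changes of sign of the coordinates and has $\|x\|_\infty=O(n^{-1/2})$ uniformly.

\begin{example}\label{ex:prod}
Let $S_0=-S_0$ be a fixed nonempty closed set of unit vectors in $\RR^\ell$. For $n$ divisible by $\ell$, let $\sS_n=\sqrt{\ell/n}\;S_0^{\,n/\ell}$. Then
\[
\cert(\sS)=\frac{2}{\sqrt\ell}\,\max\big\{\Tr\sqrt X:\ X\in\mathrm{conv}\{vv^\top:v\in S_0\}\big\},
\]
and a single eigenvalue computation comes arbitrarily close to this bound. For instance, $S_0=\{(\pm\cos\phi,\pm\sin\phi)\}$ with $\phi\in[0,\pi/2]$ is the SK model with two spin lengths. Its threshold is $\sqrt2(\cos\phi+\sin\phi)$.
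\end{example}

\begin{example}\label{ex:sharp}
For every $\omega\in(0,1)$ and $\eps>0$, there is a constraint set with $w(\sS)=\omega$ and $\cert(\sS)\le2\omega^2+\eps$. So the balance hypothesis cannot be dropped.
\end{example}

\section{Proof of the Upper Bound}\label{sec:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\eps=(B-2r)/2$, and let $A_1,\dots,A_N$ be the matrices that Lemma~\ref{lem:ell} assigns to the ellipsoids. For every symmetric $W$,
\begin{equation}\label{eq:cert}
M_{\sS_n}(W)\le r+\max_i\lambda_{\max}(W-A_i).
\end{equation}
By \eqref{eq:SF},
\[
\EE\lambda_{\max}(W-A_i)\le\EE\sup_{v\in\RR^n}\Big[\tfrac2{\sqrt n}\la g,v\ra-v^\top A_iv\Big]=\tr A_i^{-1}\le r+\eps .
\]
So the right side of \eqref{eq:cert} exceeds $B$ with probability at most $Ne^{-n\eps^2/4}=o(1)$.

To obtain a polynomial, let $R=3+1/\eps$ and $Y_i=W-A_i+RI$, and set
\[
f(W)=\sum_{i=1}^N\Tr\Big[\Big(\frac{Y_i}{R+r+2\eps}\Big)^{2q}\Big].
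\]
If $M_{\sS_n}(W)\ge B$, then $f(W)\ge1$ by \eqref{eq:cert}. We have $\lambda_{\max}(-Y_i)\le\lambda_{\max}(-W)-3$ and $\EE\lambda_{\max}(-W)\le2$. Concentration therefore gives
\[
(\EE\|Y_i\|^{4q})^{1/(4q)}\le R+r+\eps+O(\sqrt{q/n}).
\]
For $q=o(n)$ it follows that $\|f\|_\QQ\le Nn\,e^{-cq}$ with $c=c(r,\eps)>0$. Take $q=\lceil(2/c)\log(Nn)\rceil$.
\end{proof}

\section{Proof of the Regularization Theorem}\label{sec:reg}

\subsection{A Transport Inequality at Small Entropy Cost}

Fix $\mu_0$ and $\eta$. For a probability measure $\nu$ on the support of $\mu_0$, let $P_\nu$ be the law of $\sqrt\eta\,X+g$ with $X\sim\nu$.

\begin{lemma}\label{lem:T2}
There is a measure $\mu$ with $\KL(\mu\|\mu_0)\le\eta n$ such that $P_\mu$ satisfies $T_2(2)$.
\end{lemma}

\begin{proof}
Let $\mu$ maximize the continuous function
\[
\Phi(\nu)=2\KL(P_\nu\|\gamma)-\KL(\nu\|\mu_0)
\]
over the simplex. By convexity, $\KL(P_\nu\|\gamma)\le\eta n/2$ for every $\nu$. Since $\Phi(\mu)\ge\Phi(\mu_0)\ge0$, we get $\KL(\mu\|\mu_0)\le\eta n$.

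Let $h(x)=\EE\log\frac{dP_\mu}{d\gamma}(\sqrt\eta\,x+g)$ and $\Psi(\nu)=2\EE_\nu h-\KL(\nu\|\mu_0)$. Then
\[
\Phi(\nu)=2\KL(P_\nu\|P_\mu)+\Psi(\nu).
\]
Hence $\Psi(\nu)\le\Phi(\nu)\le\Phi(\mu)=\Psi(\mu)$, so $\mu$ also maximizes $\Psi$. By the Gibbs variational principle, $\mu\propto e^{2h}\mu_0$ and $\Psi(\nu)=\Psi(\mu)-\KL(\nu\|\mu)$. The inequality $\Phi(\nu)\le\Phi(\mu)$ now reads
\begin{equation}\label{eq:sdpi}
\KL(P_\nu\|P_\mu)\le\tfrac12\KL(\nu\|\mu)\qquad\text{for all }\nu .
\end{equation}

Let $\tau<\infty$ be the least constant for which $P_\mu$ satisfies $T_2(\tau)$. Let $\rho$ have finite entropy relative to $P_\mu$. Reweight the joint law of $X\sim\mu$ and $Y=\sqrt\eta X+g$ by $\frac{d\rho}{dP_\mu}(Y)$. Under the new law $Y\sim\rho$. Let $\nu$ be the new law of $X$, and $\rho_x$ the new conditional law of $Y$ given $X=x$. The chain rule gives $\KL(\rho\|P_\mu)=\alpha+\beta$, where
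\[
\alpha=\KL(\nu\|\mu),\qquad\beta=\EE_{x\sim\nu}\KL\big(\rho_x\,\|\,\sN(\sqrt\eta x,I)\big).
\]
Applying the Gaussian transport inequality for each $x$ gives $\Wass^2(\rho,P_\nu)\le2\beta$. By \eqref{eq:sdpi}, $\Wass^2(P_\nu,P_\mu)\le\tau\alpha$. Therefore
\[
\Wass^2(\rho,P_\mu)\le\big(\sqrt{2\beta}+\sqrt{\tau\alpha}\big)^2\le(2+\tau)\KL(\rho\|P_\mu).
\]
Minimality of $\tau$ gives $2\tau\le2+\tau$, so $\tau\le2$.
\end{proof}

\subsection{From Transport to Hermite Moments}

In this subsection $C$ denotes an absolute constant, whose value may change from line to line.

\begin{lemma}\label{lem:cubic}
Let $Z$ be isotropic, with law $\lambda$ satisfying $T_2(2)$. Then $\|H_k(Z)\|_F^2/k!\le(Cn/k)^{k/3}$ for $1\le k\le n/8000$.
\end{lemma}

\begin{proof}
For $0<\theta\le1/2$, let $\lambda_\theta$ be the law of $\sqrt\theta Z+\sqrt{1-\theta}\,g$. Let $L=d\lambda_\theta/d\gamma$ and $\varphi=\log L$. We will show that
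\[
\psi(\theta):=\log\EE_\gamma L^2\le C\theta^3n\qquad\text{for }\theta\le1/20 .
\]

Write $L(z)=\EE\,p(Z,z)$, where $p(y,\cdot)$ is the density of $\sN(\sqrt\theta y,(1-\theta)I)$ with respect to $\gamma$. Completing the square gives
\begin{gather}
p(y,z)\,p(y',z)\,\gamma(dz)=\kappa(y,y')\;\sN\Big(\frac{\sqrt\theta\,(y+y')}{1+\theta},\frac{1-\theta}{1+\theta}I\Big)(dz),\label{eq:mehler}\\
\kappa(y,y')=(1-\theta^2)^{-n/2}\exp\Big(\frac{2\theta\la y,y'\ra-\theta^2(\|y\|^2+\|y'\|^2)}{2(1-\theta^2)}\Big).\notag
\end{gather}
The exponent is at most $(\|y\|^2+\|y'\|^2)/6$. So $\kappa$ times any polynomial is integrable under $\lambda\otimes\lambda$, and in particular $\psi$ is finite. Also, $|\varphi|$ grows at most quadratically. The Hermite expansion of $L$ gives
\begin{equation}\label{eq:psi}
e^{\psi(\theta)}=\sum_{k\ge0}\theta^k\frac{\|H_k(Z)\|_F^2}{k!},\qquad
\EE_\gamma\|\nabla L\|^2=\theta\psi'(\theta)e^{\psi(\theta)}.
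\end{equation}
Thus $\psi$ is nonnegative and nondecreasing.

\medskip\noindent\emph{Step 1: $\Wass^2(\lambda_\theta,\gamma)\le32\,\theta^3n$ for $\theta\le1/2$.}
Let $f$ be a smooth compactly supported vector field, and let $F(y)=\EE f(\sqrt\theta y+\sqrt{1-\theta}g)$. Integrating by parts twice,
\[
\EE_{\lambda_\theta}\la f,\nabla\varphi\ra=\EE_{z\sim\lambda_\theta}\big[\la f(z),z\ra-\dv f(z)\big]=\sqrt\theta\;\EE\big[\la F(Z),Z\ra-\dv F(Z)\big].
\]
By isotropy, the last expectation vanishes when $F$ is affine. So we may replace $F$ by
\[
\tilde F(y)=F(y)-\EE F(Z)-(\EE\nabla F(Z))\,y .
\]
Both $\tilde F(Z)$ and $\nabla\tilde F(Z)$ have mean zero. Two applications of the Poincar\'e inequality give $\EE\|\tilde F(Z)\|^2\le4\,\EE\|\nabla^2F(Z)\|_F^2$. Next,
\[
\partial_i\partial_jF(y)=\frac{\theta}{1-\theta}\,\EE\big[(g_ig_j-\delta_{ij})f(\sqrt\theta y+\sqrt{1-\theta}g)\big],
\]
so Bessel's inequality gives $\EE\|\nabla^2F(Z)\|_F^2\le8\theta^2\,\EE_{\lambda_\theta}\|f\|^2$. Since $\EE\dv\tilde F(Z)=0$ and $\EE\|Z\|^2=n$,
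\[
\EE_{\lambda_\theta}\la f,\nabla\varphi\ra\le\big(32\,\theta^3n\;\EE_{\lambda_\theta}\|f\|^2\big)^{1/2}.
\]
By duality, $\EE_{\lambda_\theta}\|\nabla\varphi\|^2\le32\theta^3n$. This Fisher information bounds $\Wass^2(\lambda_\theta,\gamma)$.

\medskip\noindent\emph{Step 2: the measure $\rho=e^{-\psi}L^2\gamma$ satisfies $\Wass^2(\rho,\gamma)\le C\theta^3n$ for $\theta\le1/10$.}
Let $(Y,Y')$ have law $\pi=e^{-\psi}\kappa\cdot(\lambda\otimes\lambda)$. By \eqref{eq:mehler}, $\rho$ is the law of
\[
U=\frac{\sqrt\theta\,(Y+Y')}{1+\theta}+\sqrt{\frac{1-\theta}{1+\theta}}\;g .
\]
Couple $(Y,Y')$ optimally with $(Z,Z')\sim\lambda\otimes\lambda$, and let $\Delta=\Wass(\pi,\lambda\otimes\lambda)<\infty$. Expanding around $(Z,Z')$ gives $\EE\la Y,Y'\ra\le\sqrt{2n}\,\Delta+\Delta^2/2$. The product $\lambda\otimes\lambda$ satisfies $T_2(2)$, and $\psi\ge0$. Hence
\[
\Delta^2\le4\,\EE_\pi\log\kappa\le4\theta^2n+5\theta\big(\sqrt{2n}\,\Delta+\Delta^2/2\big).
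\]
For $\theta\le1/10$ this implies $\Delta\le C\theta\sqrt n$.

It follows that $U$ is within $C\theta^{3/2}\sqrt n$ in $L^2$ of $V=\sqrt\theta(Z+Z')+\sqrt{1-2\theta}\,g$. The vector $V$ has the law of $(V_1+V_2)/\sqrt2$ with $V_1,V_2\sim\lambda_{2\theta}$ independent. By Step 1, its law is within $\Wass$-distance $C\theta^{3/2}\sqrt n$ of $\gamma$.

\medskip\noindent\emph{Step 3: a differential inequality.}
The function $\varphi(z)+\frac{\theta}{2(1-\theta)}\|z\|^2$ is the logarithm of a Laplace transform, so it is convex. Thus
\[
\varphi(z)\le\varphi(z')+\la\nabla\varphi(z),z-z'\ra+\theta\|z-z'\|^2 .
\]
Average this over an optimal coupling of $z\sim\rho$ and $z'\sim\gamma$. We have $\EE_\gamma\varphi\le0$ by Jensen's inequality, $\EE_\rho\varphi-\psi=\KL(\rho\|\lambda_\theta)\ge0$, and $\EE_\rho\|\nabla\varphi\|^2=\theta\psi'$ by \eqref{eq:psi}. With Step 2, we get an absolute constant $C_1$ such that
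\[
\psi(\theta)\le C_1\theta^2\sqrt{n\psi'(\theta)}+C_1\theta^4n\qquad(\theta\le1/10).
\]

Fix $\theta\le1/20$, and suppose that $\psi(\theta)>2C_1(2\theta)^4n$. For $t\in[\theta,2\theta]$, monotonicity of $\psi$ gives $\psi(t)\le8C_1\theta^2\sqrt{n\psi'(t)}$. Therefore
\[
\frac1{\psi(\theta)}\ge\int_\theta^{2\theta}\frac{\psi'(t)}{\psi(t)^2}\,dt\ge\frac1{64C_1^2\theta^3n}.
\]
So $\psi(\theta)\le C\theta^3n$ whether or not the supposition holds. By \eqref{eq:psi}, $\|H_k(Z)\|_F^2/k!\le\theta^{-k}e^{C\theta^3n}$. Take $\theta=(k/n)^{1/3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
Take $\mu$ from Lemma~\ref{lem:T2}, and let $X\sim\mu$ have mean $m$ and covariance $\Gamma$. The Poincar\'e inequality for $P_\mu$ gives $I+\eta\Gamma\preceq2I$, so $\|\Gamma\|\le1/\eta$. The vector
\[
Z=(I+\eta\Gamma)^{-1/2}\big(\sqrt\eta\,(X-m)+g\big)
\]
is isotropic. Its law is a $1$-Lipschitz image of $P_\mu$, so it satisfies $T_2(2)$. By \eqref{eq:lin}, $\|H_k(X)\|_F^2\le(2/\eta)^k\|H_k(Z)\|_F^2$. Now apply Lemma~\ref{lem:cubic}.
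\end{proof}

\section{Proofs for Quiet Planting}\label{sec:plant}

Fix $\eps\in(0,1/10)$, $\delta\in(0,1)$, and $a\in(0,1)\cup\{2\}$. Restricting $\delta$ loses nothing, since $w_{\delta,a}$ is nonincreasing in $\delta$. We take $n$ large. The constants $c,C$ and the terms $o(1)$ depend only on the fixed parameters, and never on $\sS_n$. The constants in $O(\eps)$ are absolute.

We assume that $w_{\delta,a}(\sS_n)>2\eps$. In the other case the desired value is $O(\eps)$, and it suffices to condition $\QQ$ on $x^\top Wx\ge-\eps$ for one fixed $x\in\sS_n$.

\subsection{Choice of the Prior}

\begin{lemma}\label{lem:prior}
There are a random vector $x\in\sS_n$, a projection $\Pi=I-uu^\top$ with $\|u\|=1$, and a matrix $\eps I\preceq\Sigma\preceq CI$ such that
\[
z=\Sigma^{-1}\big(\sqrt n\,\Pi x+\eps g\big)
\]
is isotropic and $C$-regular. The numbers $s=\tr\Sigma$ and $b=\sqrt{\tr\Sigma^2}$ satisfy
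\[
b^2=\EE\|\Pi x\|^2+\eps^2,\qquad b\ge s\ge w_{\delta,a}(\sS_n)-O(\eps),\qquad b^2\ge1-a^2-O(\eps).
\]
\end{lemma}

\begin{proof}
Let $r=w_{\delta,a}(\sS_n)-2\eps$. Call a set \emph{small} if it is an ellipsoid of radius at most $r$ or a cap of level $a+\eps$. Take an $\eps$-net of $\sS_n$, contained in $\sS_n$, with at most $(3/\eps)^n$ points. By Lemma~\ref{lem:ell} and the definition of $w_{\delta,a}$, the net cannot be covered by $e^{\delta n}$ small sets.

If every nonempty subset of the net had more than a fraction $e^{-\delta n/2}$ of its points in one small set, a greedy cover would use at most $1+e^{\delta n/2}n\log(3/\eps)\le e^{\delta n}$ sets. So the uniform measure $\mu_0$ on some subset gives every small set mass at most $e^{-\delta n/2}$.

Apply Theorem~\ref{thm:reg} with $\eta=\eps\delta/4$, after scaling by $\sqrt n$. We obtain $x\sim\mu$ such that $\sqrt n\,x$ is $C$-regular. Every small set $E$ satisfies
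\begin{equation}\label{eq:small}
\mu(E)\le\frac{\KL(\mu\|\mu_0)+\log2}{\log(1/\mu_0(E))}<\eps .
\end{equation}
Let $u$ be the direction of $\EE x$, or any unit vector if $\EE x=0$. Then $\sqrt n\,\Pi x$ is centered. Let $\Gamma$ be its covariance, and put $\Sigma=(\Gamma+\eps^2I)^{1/2}$. The vector $z$ is isotropic, and it is $C$-regular by \eqref{eq:lin}. The formula for $b^2$ is immediate, and $b\ge s$ by Cauchy--Schwarz.

Applying \eqref{eq:small} to the cap around $u$ gives $\|\EE x\|\le a+2\eps$. Hence $\EE\la x,u\ra^2\le(a+2\eps)^2+C/n$, which proves the lower bound on $b^2$.

Finally, $u$ is an eigenvector of $\Sigma$. Let $\Lambda$ act as $1/\eps$ on $u$ and as $s\Sigma/(1-2\eps)$ on $u^\perp$. Then
\[
\EE\,x^\top\Lambda^{-1}x\le\eps+(1-2\eps)\frac{\tr(\Gamma\Sigma^{-1})}{s}\le1-\eps .
\]
By Markov's inequality $\mu(E(\Lambda))\ge\eps$, so $E(\Lambda)$ is not small. Thus $r^2<\tr\Lambda\le s^2/(1-2\eps)+1/(\eps n)$, which proves the lower bound on $s$.
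\end{proof}

\subsection{A Reference Model}

Fix constants $J$ and $R$. Let $\RR^n=V_1\oplus\dots\oplus V_J$ be an orthogonal decomposition whose dimensions $n_j$ differ by at most one. Write $\alpha_j=n_j/n$, and write $v_j$ for the component of $v$ in $V_j$. Let $T$ act on $V_j$ as a scalar $\sigma_j\in[1/R,R]$, with $\tr T^2=1$. Define
\[
\Sph=\{\zeta\in\RR^n:\|\zeta_j\|^2=n_j\text{ for all }j\}.
\]
The group $\mathcal O=\prod_j\mathrm O(V_j)$ acts on pairs by $(\zeta,W)\mapsto(O\zeta,OWO^\top)$.

\begin{lemma}\label{lem:ref}
There is an $\mathcal O$-invariant law on pairs $(\zeta,W)$ with $\zeta\in\Sph$ such that:
\begin{enumerate}
\item $W$ has the law $\QQ$ conditioned on an event $\sG$ of probability $1-o(1)$;
\item almost surely, $\|W\|\le3$ and $\frac1n(T\zeta)^\top W(T\zeta)\ge2\tr T-\eps$;
\item if $\zeta,\zeta'$ are conditionally independent copies given $W$, then $t_j=\la\zeta_j,\zeta_j'\ra/n_j$ satisfies $\EE|t_j|^k\le(Ck/n)^{k/2}$ for all $j$ and all $k\ge1$.
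\end{enumerate}
Here $C$ and $o(1)$ depend only on $\eps,J,R$.
\end{lemma}

\begin{proof}
Let $\tau>0$ be a small constant. We claim that for some $c>0$, with high probability,
\begin{equation}\label{eq:edge}
W-T^{-1}\text{ has at least }d=\lceil cn\rceil\text{ eigenvalues above }\tr T-\tau .
\end{equation}
Eigenvalues are Lipschitz in the $\sigma_j$, and $\alpha_j\to1/J$. By passing to a finite net and decreasing $\tau$, it is enough to treat fixed $\sigma_1,\dots,\sigma_J$ with $\frac1J\sum\sigma_j^2=1$.

By Pastur's theorem \cite{Pas72}, the empirical spectral law of $W-T^{-1}$ then converges weakly in probability to a compactly supported law. Its Stieltjes transform $G$, with $G(\lambda)\sim1/\lambda$ at infinity, satisfies
\[
G(\lambda)=\frac1J\sum_j\frac1{\lambda-G(\lambda)+1/\sigma_j}\qquad(\operatorname{Im}\lambda>0).
\]
Let $\lambda_+$ be the right endpoint of the support. On $(\lambda_+,\infty)$ the function $m=\lambda-G(\lambda)$ is real and continuous, and it tends to infinity. It avoids the poles $-1/\sigma_j$, because $G$ is finite. So $m>-\min_j1/\sigma_j$ there, and
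\[
\lambda=m+\frac1J\sum_j\frac1{m+1/\sigma_j}.
\]
On this range the right side is convex in $m$, and its derivative at $m=0$ is $1-\frac1J\sum\sigma_j^2=0$. So it is at least $\frac1J\sum\sigma_j$. Hence $\lambda_+\ge\frac1J\sum\sigma_j$. Every neighborhood of $\lambda_+$ has positive limiting mass, and \eqref{eq:edge} follows.

Next apply \eqref{eq:SF} with $h(v)=-2\sum_j\sqrt{\alpha_j}\|v_j\|$. Its right side is at most $2\sum_j\EE\big|\|g_j\|/\sqrt n-\sqrt{\alpha_j}\big|=o(1)$. By concentration, with high probability
\begin{equation}\label{eq:profile}
v^\top Wv\le2\sum_j\sqrt{\alpha_j}\,\|v_j\|+\tau\qquad\text{for all unit }v .
\end{equation}
Let $\sG$ be the $\mathcal O$-invariant event that \eqref{eq:edge} and \eqref{eq:profile} hold and $\|W\|\le3$.

Draw $W$ from $\QQ$ conditioned on $\sG$. Let $v$ be a uniform unit vector in the span of the top $d$ eigenvectors of $W-T^{-1}$. Completing the square,
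\[
\tr T-\tau\le v^\top(W-T^{-1})v\le\tr T+\tau-\sum_j\frac{(\|v_j\|-\sqrt{\alpha_j}\sigma_j)^2}{\sigma_j}.
\]
So $\sum_j(\|v_j\|-\sqrt{\alpha_j}\sigma_j)^2\le2R\tau$. For small $\tau$, every $\|v_j\|$ is at least $1/(4R\sqrt J)$. Define $\zeta_j=\sqrt{n_j}\,v_j/\|v_j\|$. The law of $(\zeta,W)$ is $\mathcal O$-invariant.

The unit vector $\bar v=T\zeta/\sqrt n$ satisfies $\|\bar v-v\|\le\sqrt{2R\tau}$ and $\bar v^\top T^{-1}\bar v=\tr T$. Hence
\[
\bar v^\top W\bar v\ge2\tr T-\tau-2(3+R)\sqrt{2R\tau},
\]
which gives part 2 for small $\tau$.

For part 3, let $v'$ be a conditionally independent copy of $v$. Then $|t_j|\le4R\sqrt J\,|\la v_j/\|v_j\|,v'\ra|$. A coordinate of a uniform unit vector in dimension $d$ has $k$th absolute moment at most $(k/d)^{k/2}$. Apply this to $v'$, given $W$ and $v$.
\end{proof}

We can now plant any prescribed $\zeta^*\in\Sph$. Draw $(\zeta,W)$ from Lemma~\ref{lem:ref}, choose $O\in\mathcal O$ uniformly subject to $O\zeta=\zeta^*$, and set
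\[
\Rot(\zeta^*)=OWO^\top .
\]
The pair $(\zeta^*,\Rot(\zeta^*))$ satisfies part 2 of the lemma, because $O$ commutes with $T$. If $\zeta^*$ is uniform on $\Sph$, then $O$ is Haar distributed and independent of $(\zeta,W)$. In that case the pair has exactly the law in the lemma.

\subsection{Damping of Spherical Harmonics}

Let $\|\cdot\|_\Sph$ be the $L^2$ norm for the uniform probability measure on $\Sph$. We use standard facts about spherical harmonics \cite{AH12}. The space $L^2(\Sph)$ is the orthogonal sum of the spaces $\sH_\bk$, for $\bk=(k_1,\dots,k_J)$. Here $\sH_\bk$ consists of the polynomials that are harmonic and homogeneous of degree $k_j$ in each $\zeta_j$. Each $\sH_\bk$ is an absolutely irreducible representation of $\mathcal O$. Write $|\bk|=\sum_jk_j$.

\begin{lemma}\label{lem:damp}
Let $f$ be a polynomial of degree at most $D$, and let $F(\zeta)=\EE f(\Rot(\zeta))$. Then $F=\sum_{|\bk|\le2D}F_\bk$ with $F_\bk\in\sH_\bk$. The constant term is $F_0=\EE_\QQ[f\mid\sG]$, and
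\[
\|F_\bk\|_\Sph\le(Ck/n)^{k/4}\,\|f\|_\QQ\qquad\text{for }k=|\bk|\ge1 .
\]
\end{lemma}

\begin{proof}
The quantity $F(O\zeta)=\EE f(O\,\Rot(\zeta)\,O^\top)$ is a polynomial of degree at most $2D$ in $O$. In particular, $F$ is continuous. By irreducibility, the complexification of $\sH_\bk$ is spanned by the functions $h(\zeta)=\prod_j(\la e_j,\zeta\ra+i\la e_j',\zeta\ra)^{k_j}$, where $e_j,e_j'\in V_j$ are orthonormal. Let $O_\phi$ rotate each of these $J$ planes by the angle $\phi$. Then $h(O_\phi\zeta)=e^{ik\phi}h(\zeta)$, while $F(O_\phi\zeta)$ is a trigonometric polynomial of degree at most $2D$. Averaging over $\phi$ shows that $F$ is orthogonal to $h$ when $k>2D$.

Under the law of Lemma~\ref{lem:ref} we have $F(\zeta)=\EE[f(W)\mid\zeta]$, which identifies $F_0$. The quadratic form $h\mapsto\EE\big(\EE[h(\zeta)\mid W]\big)^2$ on $\sH_\bk$ is $\mathcal O$-invariant. By Schur's lemma it equals $\lambda_\bk\|h\|_\Sph^2$ for a scalar $\lambda_\bk$. Summing over an orthonormal basis and using the addition theorem gives
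\[
\lambda_\bk=\EE\prod_jP_{k_j}^{(n_j)}(t_j),
\]
where $P^{(n_j)}_k$ is the Gegenbauer polynomial for the sphere in $\RR^{n_j}$, normalized to equal $1$ at $1$.

Laplace's formula states that $P_k^{(n_j)}(t)=\EE\big(t+i\sqrt{1-t^2}\,\xi_j\big)^k$, where $\xi_j$ is a coordinate of a uniform unit vector in $\RR^{n_j-1}$. By H\"older's inequality and part 3 of Lemma~\ref{lem:ref},
\[
\lambda_\bk\le\prod_j\big(\EE(|t_j|+|\xi_j|)^k\big)^{k_j/k}\le(Ck/n)^{k/2}.
\]
Finally, $\|F_\bk\|_\Sph^2=\EE[F_\bk(\zeta)f(W)]\le\sqrt{\lambda_\bk}\,\|F_\bk\|_\Sph\,\|f\|_\QQ/\sqrt{\QQ(\sG)}$.
\end{proof}

\subsection{The Planted Distribution}

\begin{proof}[Proof of Theorem~\ref{thm:plant}]
Take $x,\Pi,\Sigma,z,s,b$ from Lemma~\ref{lem:prior}, with $\|\Sigma\|\le C_0$. Note that $\eps\le b\le2$. Let $J=\lceil4C_0^2/\eps^2\rceil$. Order an eigenbasis of $\Sigma$ by eigenvalue, and split it into $J$ consecutive groups of nearly equal size, spanning $V_1,\dots,V_J$.

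Let $\bar\Sigma$ act on $V_j$ as the root mean square of the eigenvalues in that group. Then $\tr\bar\Sigma^2=b^2$ and $\tr\bar\Sigma\ge s$. We use the reference model with $T=\bar\Sigma/b$, whose eigenvalues lie between positive constants.

Let $\sE$ be the event that $\|g\|\le2\sqrt n$ and $\big|\|z_j\|^2/n_j-1\big|\le\eps$ for all $j$. By Lemma~\ref{lem:L2} with $d=2$,
\begin{equation}\label{eq:shell}
\EE\big(\|z_j\|^2/n_j-1\big)^2\le Cn^{-1/3},
\end{equation}
so $\Pr(\sE)=1-o(1)$. On $\sE$, define $\hat z\in\Sph$ by $\hat z_j=\sqrt{n_j}\,z_j/\|z_j\|$.

Draw $(x,g)$ conditioned on $\sE$, and draw $G\sim\QQ$ independently. Let $\PP_1$ be the law of
\[
W=\Pi\,\Rot(\hat z)\,\Pi+(G-\Pi G\Pi).
\]
Let $\PP$ be the law of $W$ conditioned further on the event $\sE'=\{x^\top(G-\Pi G\Pi)x\ge-\eps\}$. Given $x$, this quadratic form is a centered Gaussian of variance at most $2/n$. So $\sE'$ fails with probability at most $e^{-\eps^2n/4}$.

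\medskip\noindent\emph{The planted value.}
Let $\omega_j$ be the difference between the largest and smallest eigenvalues of $\Sigma$ on $V_j$, so that $\sum_j\omega_j\le C_0$. On $\sE$,
\[
\|\sqrt n\,\Pi x-\Sigma z\|\le2\eps\sqrt n,\qquad
\|(\Sigma-\bar\Sigma)z\|^2\le\frac{4n}J\sum_j\omega_j^2\le\eps^2n,\qquad
\|\bar\Sigma(z-\hat z)\|\le\eps b\sqrt n .
\]
So $\Pi x$ is within $5\eps$ of $b\,T\hat z/\sqrt n$. By part 2 of Lemma~\ref{lem:ref}, on $\sE\cap\sE'$ we have
\[
M_{\sS_n}(W)\ge x^\top Wx\ge2b^2\tr T-O(\eps)\ge2bs-O(\eps).
\]
For $a=2$ this is at least $2w_\delta(\sS_n)^2-O(\eps)$. For $a<1$ it is at least $2\sqrt{1-a^2}\,w_{\delta,a}(\sS_n)-O(\sqrt\eps)$. Using the better of the two constructions and renaming $\eps$ gives part 1.

\medskip\noindent\emph{Quietness.}
Let $f$ have degree at most $D\le c_1n$, where $c_1$ is a small constant. Define
\[
\tilde f(W')=\EE_Gf(\Pi W'\Pi+G-\Pi G\Pi).
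\]
If $W'\sim\QQ$, then the argument of $f$ has law $\QQ$. So $\tilde f$ is a polynomial of degree at most $D$ with $\EE_\QQ\tilde f=\EE_\QQ f$ and $\|\tilde f\|_\QQ\le\|f\|_\QQ$. Apply Lemma~\ref{lem:damp} to $\tilde f$. Then $\EE_{\PP_1}f=\EE[F(\hat z)\mid\sE]$, and $|F_0-\EE_\QQ f|\le o(1)\|f\|_\QQ$ by Cauchy--Schwarz.

Let $1\le k=|\bk|\le2D$, and regard $F_\bk$ as a polynomial on $\RR^n$. By homogeneity, $|F_\bk(\hat z)|\le2^k|F_\bk(z)|$ on $\sE$. Homogeneity also gives, for small $c_1$,
\[
\|F_\bk\|_\gamma^2=\|F_\bk\|_\Sph^2\prod_j\EE\big(\|g_j\|^2/n_j\big)^{k_j}\le\|F_\bk\|_\Sph^2\prod_j(1+2k_j/n_j)^{k_j}\le2^k\|F_\bk\|_\Sph^2 .
\]
At most $J^k$ multi-indices have $|\bk|=k$. Lemmas~\ref{lem:L2} and~\ref{lem:damp} therefore give
\[
\EE\big[\mathbf 1_\sE\,|F(\hat z)-F_0|\big]\le\|f\|_\QQ\sum_{k=1}^{2D}\Big(\frac{Cn}{k}\Big)^{k/6}\Big(\frac{Ck}{n}\Big)^{k/4}=\|f\|_\QQ\sum_{k=1}^{2D}\Big(\frac{C^5k}{n}\Big)^{k/12}.
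\]
For small $c_1$ the $k$th term is at most $2^{-k/12}$, and each term tends to zero. So the sum is $o(1)$, and
\begin{equation}\label{eq:quiet}
|\EE_{\PP_1}f-\EE_\QQ f|\le o(1)\|f\|_\QQ .
\end{equation}

It remains to condition on $\sE'$. Let $D\le\min\{c_1/2,\eps^2/8\}\,n$. Applying \eqref{eq:quiet} to $f^2$ and using hypercontractivity gives $\EE_{\PP_1}f^2\le2\cdot3^D\|f\|_\QQ^2$. By Cauchy--Schwarz, the complement of $\sE'$ contributes at most
\[
\big(2\cdot3^De^{-\eps^2n/4}\big)^{1/2}\|f\|_\QQ=o(1)\|f\|_\QQ
\]
to $\EE_{\PP_1}f$. So \eqref{eq:quiet} also holds for $\PP$, which proves part 2.
\end{proof}

\appendix

\section{Proofs for Balanced Sets and Examples}\label{app:ex}

\begin{proof}[Proof of Proposition~\ref{prop:bal}]
Fix $a>0$, $\eps\in(0,1)$, and $\delta<c(a)$. Cover $\sS_n$ by $e^{\delta n}$ caps of level $a$ and ellipsoids of radius at most $r$. For each $x\in\sS_n$, the point $Ox$ avoids all the caps with probability at least $1/2$. It then lies in one of the ellipsoids.

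By a union bound, there are $O(n\log(3/\eps))$ group elements such that every point of an $\eps$-net of $\sS_n$ is sent into an ellipsoid by one of them. The preimages of the ellipsoids cover the net. Lemma~\ref{lem:ell} gives $w_{2\delta}(\sS_n)\le w_{\delta,a}(\sS_n)+\eps$ for large $n$. Letting $\delta,\eps\to0$ shows that $w\le w_*$.
\end{proof}

The following criterion gives lower bounds on the width.

\begin{lemma}\label{lem:lower}
Let $x\in\sS_n$ be random and let $\Gamma_n\succeq0$. Suppose that for each $\eps>0$ there is $c>0$ such that $\Pr\{x^\top Ax\le\tr(A\Gamma_n)-\eps\}\le e^{-cn}$ for all large $n$ and all $0\preceq A\preceq I/\eps$. Then $w(\sS)\ge\limsup_n\tr\sqrt{\Gamma_n}$.
\end{lemma}

\begin{proof}
Suppose that $e^{\delta n}$ ellipsoids of radius at most $r$ cover $\sS_n$, with $\delta<c$. One of them has probability greater than $e^{-cn}$. Its matrix $A$ from Lemma~\ref{lem:ell} must satisfy $\tr(A\Gamma_n)\le r+\eps$. By Cauchy--Schwarz, $(\tr\sqrt{\Gamma_n})^2\le\tr(A\Gamma_n)\tr A^{-1}\le(r+\eps)^2$.
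\end{proof}

The hypothesis holds with $\Gamma_n=n\,\EE xx^\top$ whenever $\sqrt n\,x$ is a fixed vector plus a concatenation of independent blocks of bounded norm. This follows from Talagrand's convex concentration inequality \cite{Led01}, applied to $\|A^{1/2}x\|$.

\begin{proof}[Proof for Example~\ref{ex:prod}]
The set is balanced by Proposition~\ref{prop:bal} and Hoeffding's inequality, using independent sign changes of the blocks. Let $\mathcal K=\mathrm{conv}\{vv^\top:v\in S_0\}$ and $r=\ell^{-1/2}\max_{\mathcal K}\Tr\sqrt X$. Lemma~\ref{lem:lower}, with i.i.d.\ blocks whose second moment is the maximizer, gives $w\ge r$.

By the minimax theorem,
\[
2r=\max_{X\in\mathcal K}\inf_{A\succ0}\Big[\Tr(AX)+\tfrac1\ell\Tr A^{-1}\Big]=\inf_{A\succ0}\Big[\max_{v\in S_0}v^\top Av+\tfrac1\ell\Tr A^{-1}\Big].
\]
For a given $A$, call the two terms in the last bracket $p$ and $p'$. The ellipsoid $\{x:x^\top A^{\oplus n/\ell}x\le p\}$ contains $\sS_n$ and has radius $\sqrt{pp'}\le(p+p')/2$. So $w=r$, and one ellipsoid suffices.
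\end{proof}

\begin{proof}[Proof for Example~\ref{ex:sharp}]
Let $\sS_n$ consist of the vectors $(\sqrt{1-\omega^2},\,\omega y)$, where $y\in\RR^{n-1}$ ranges over the set of Example~\ref{ex:prod} with $S_0=\{\pm e_1,\dots,\pm e_\ell\}$. Lemma~\ref{lem:lower} gives $w\ge\omega$. The ellipsoid with $\Lambda=\mathrm{diag}\big(\sqrt n,\ \omega^2(1-n^{-1/2})^{-1}I\big)$ gives $w\le\omega$.

Each $y$ satisfies $\|y\|_{4/3}\le(n/\ell)^{1/4}$. By H\"older's inequality,
\[
M_{\sS_n}(W)\le|W_{11}|+2(n/\ell)^{1/4}\|We_1\|_4+\omega^2\|W\| .
\]
Let $q=\lceil\log^2n\rceil$. By Gaussian concentration, the polynomial
\[
(W_{11}/\eps)^{2q}+\big(n\|We_1\|_4^4/4\big)^q+\Tr\big[(W/(2+\eps))^{2q}\big]
\]
has $L^2(\QQ)$ norm $o(1)$. Whenever it is less than $1$, we have $M_{\sS_n}(W)<2\omega^2+2\eps+2(4/\ell)^{1/4}$. Take $\ell$ large and rename $\eps$.
\end{proof}

\section{Proof of Conditional Hardness}\label{app:wish}

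In the negatively spiked Wishart problem, one must distinguish $N$ samples from $\sN(0,I)$ from $N$ samples from $\sN(0,I+\beta\xi\xi^\top)$. Here $\beta\in(-1,0)$ is fixed, $N/n$ converges to a positive constant, and $\xi$ is drawn from a prior with $\|\xi\|\to1$ in probability. We use three statements from \cite{BKW20}.
\begin{itemize}
\item Conjecture 3.1: if the low-degree likelihood ratio has bounded norm at some degree $\log^{1+\Omega(1)}n$, then no randomized polynomial-time test has vanishing error.
\item Theorem 3.8: if $\xi$ lies in a set $\sS'_n\subset\RR^n$ with high probability, then a polynomial-time algorithm certifying a constant below $2$ for $\sS'$ yields such a test, for some $\beta\in(-1,0)$ and $N\le n$.
\item Lemma 5.9: if $\beta\|\xi\|^2>-1$ almost surely, then the squared norm at degree $D$ is
\begin{equation}\label{eq:wish}
\sum_{d\le D/2}\beta^{2d}\,\frac{N(N+2)\cdots(N+2d-2)}{2^d\,d!}\;\EE\la\xi,\xi'\ra^{2d},
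\end{equation}
where $\xi'$ is an independent copy of $\xi$.
\end{itemize}

\begin{proof}[Proof of Corollary~\ref{cor:cond}]
Suppose that such an algorithm exists. Take $\eps$ small, and choose $\delta$ so that $w_\delta(\sS_n)\ge1-\eps$ for large $n$. Apply Lemma~\ref{lem:prior} with $a=2$. Then $1-O(\eps)\le s\le b\le\sqrt{1+\eps^2}$. Hence $\tr(\Sigma-I)^2=b^2-2s+1$ and $\EE\la x,u\ra^2=1+\eps^2-b^2$ are both $O(\eps)$. It follows that $\EE\|x-z/\sqrt n\|^2=O(\eps)$.

Let $\xi$ be $z/\sqrt n$ conditioned on $\|x-z/\sqrt n\|\le O(\sqrt\eps)$ and $\big|\|z\|^2/n-1\big|\le n^{-1/10}$. By Markov's inequality and the argument for \eqref{eq:shell}, this event has probability at least $1/2$. The prior lies in the $O(\sqrt\eps)$-neighborhood $\sS'$ of $\sS$. Adding $O(\sqrt\eps)\|W\|$ to the output of the algorithm certifies $2-\eps_0/2$ for $\sS'$. To reach a contradiction, it remains to bound \eqref{eq:wish} for $D=\lceil\log^2n\rceil$.

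Let $m_d=\|\EE g^{\otimes2d}\|_F^2=(2d-1)!!\;n(n+2)\cdots(n+2d-2)$. By \eqref{eq:H}, $\EE z^{\otimes2d}$ is the symmetrization of $\sum_{k\text{ even}}\binom{2d}kH_k(z)\otimes\EE g^{\otimes(2d-k)}$. Since $m_{d-k/2}\le m_d\,n^{-k/2}$, regularity gives
\[
\|\EE z^{\otimes2d}\|_F\le\sqrt{m_d}\sum_{k\ge0}\big(Cd\,n^{-1/12}\big)^k\le2\sqrt{m_d}\qquad(d\le D).
\]
The square of the left side is $\EE\la z,z'\ra^{2d}$, so $\EE\la\xi,\xi'\ra^{2d}\le16\,m_d/n^{2d}$. The $d$th term of \eqref{eq:wish} is therefore at most $16\beta^{2d}(1+2d/n)^{2d}$, and the sum is bounded.
\end{proof}

\end{document}
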